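# A characterisation of consistent priors for discretely observed jump diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which priors yield consistent posteriors for discretely observed elliptic jump diffusions with uniformly Lipschitz coefficients, in any dimension. If the true stationary law has finite variance, consistency holds exactly when the truth lies in the weak support of the prior, and the posterior then concentrates in Kullback–Leibler divergence. If the variance is infinite, some prior with the truth in its support is inconsistent. Neither the diffusion matrix nor the small jumps need to be known. In particular, priors on unit diffusions with finite jump activity can be consistent for data with state-dependent volatility and infinite activity. For dissipative drifts and bounded noise coefficients, discrete net priors of this kind learn the transition kernel at rate $n^{-1/(d+2)}$, which we show to be minimax, up to logarithmic factors.

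## 1 Introduction

A jump diffusion combines a drift, continuous fluctuations and discontinuous moves. We consider those which solve

$$dX_t=b(X_t)\,dt+dW_t+\sigma(X_t)\,dW'_t+\int_E c(X_{t-},z)\,\tilde N(dt,dz) \tag{1}$$

in $\mathbb R^d$. Here $W$ and $W'$ are Brownian motions, $\tilde N$ is a compensated Poisson random measure with intensity $dt\,M(dz)$, and the three are independent. The parameter is $\theta=(b,\sigma,c,M)$. When $\sigma=0$, the solution is called a *unit* jump diffusion.

Let $x_{0:n}=(x_0,\dots,x_n)$ be observations of a stationary solution with parameter $\theta_0$, taken at a fixed spacing $\delta>0$. If $p^\theta$ is the transition density over time $\delta$, a prior $\Pi$ gives the posterior

$$\Pi(d\theta\mid x_{0:n})\propto w(\theta,x_0)\prod_{i=1}^n p^\theta(x_{i-1},x_i)\,\Pi(d\theta). \tag{2}$$

The weight $w$ is either identically 1, or the stationary density of $\theta$ when that exists for $\Pi$-almost every $\theta$.

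A posterior can only concentrate near $\theta_0$ if $\theta_0$ is in the support of the prior. In infinite dimensional models this is usually not enough (Freedman, 1963; Diaconis and Freedman, 1986). Following Schwartz (1965), one asks instead for prior mass in Kullback–Leibler neighbourhoods.

For unit diffusions, van der Meulen and van Zanten (2013) and Gugushvili and Spreij (2014) obtained this mass from Girsanov's theorem and proved weak consistency. Koskela, Spanò and Jenkins (2019), henceforth KSJ, did the same for unit jump diffusions with uniformly Lipschitz coefficients. This method compares laws of whole paths, so those laws must be equivalent. Accordingly, KSJ require the Lévy measures in the model to have bounded densities with respect to each other. They treat the diffusion coefficient and the infinite activity component as known confounders.

Contraction rates at fixed spacing are known for reflected scalar diffusions (Nickl and Söhl, 2017), reflected diffusions with unknown isotropic diffusivity (Nickl, 2024), and compound Poisson processes (Nickl and Söhl, 2019). These results use self-adjointness or independent increments.

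We ask what the Kullback–Leibler support of a prior on the Lipschitz model actually is. Our main result, Theorem 1, is that at every truth with finite stationary variance it agrees with the support in the weak topology of KSJ. The obvious necessary condition for consistency is therefore sufficient. Both confounders may be unknown, and the conclusion improves from weak to Kullback–Leibler consistency. Neither finite variance nor uniformity of the Lipschitz constant can be dropped.

It follows that a unit diffusion coefficient in the prior does not force one on the data. A single prior on unit jump diffusions of finite activity is consistent for general equations (1), whether or not they have a Lamperti transform. Theorem 2 shows that such priors can also attain the minimax rate, up to logarithms.

These phenomena have precedents for independent data. Small jumps approximate the Gaussian part of a Lévy process (Neumann and Reiß, 2009). For Gaussian mixtures, Kullback–Leibler support can be derived from weak support (Ghosal et al., 1999; Wu and Ghosal, 2008), and weak convergence implies Hellinger convergence if the bandwidth is bounded below (Bariletto and Walker, 2026). Those arguments rest on explicit formulas. We replace the formulas by a Gaussian lower bound on $p^\theta$ which needs no regularity of the Lévy measure, and by a proof that coefficients cannot escape to infinity near a parameter with a stationary law.

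Section 2 contains the estimates on transition densities. Section 3 states and proves the characterisation. Section 4 treats three families of priors and the minimax rate, and Section 5 discusses limitations.

## 2 Lipschitz jump diffusions

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\gamma_v=N(0,vI)$. Let $\|\cdot\|_1$ be the total variation norm, $K$ the relative entropy, and $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For probability measures, $h^2\le\|\mu-\nu\|_1\le 2h$ and $h^2\le K$.

The dimension of $W'$ is arbitrary but finite, and $M$ is any $\sigma$-finite measure on a Borel subset $E$ of a Euclidean space. We collect the noise coefficients as $g(x)=(\sigma(x),c(x,\cdot))$, with norm given by
$$\|g(x)\|^2=\|\sigma(x)\|_{HS}^2+\int_E|c(x,z)|^2M(dz).$$

**Definition 1.** Let $\Theta_\ell$ be the set of parameters with $\|g(0)\|<\infty$ and

$$|b(x)-b(y)|^2+\|g(x)-g(y)\|^2\le\ell^2|x-y|^2\quad\text{for all }x,y. \tag{3}$$

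Let $\Theta_{\ell,A}$ be the subset on which $|b(0)|^2+\|g(0)\|^2\le A^2$.

**Remark 1.** On $\mathbb R^d$, every parameter set allowed in Theorem 1 of KSJ lies in some $\Theta_\ell$. Compensating their large jumps increases the Lipschitz constant of the drift by at most $\sqrt{C_1C_5}$, in their notation. Any diffusion matrix $a\ge2I$ with Lipschitz square root is also covered, by taking $\sigma=(a-I)^{1/2}$. Any other known ellipticity bound reduces to this one by rescaling space.

Under (3), equation (1) has a unique strong solution $X^x$ from each $x$, and it is strong Markov (Applebaum, 2004, Chapter 6). Its transition kernels are denoted by $P_t^\theta$, or by $P_t$. Freezing the coefficients at $y$ gives the Lévy process
$$Z^y_t=b(y)t+W_t+\sigma(y)W'_t+\int_0^t\!\!\int_E c(y,z)\tilde N(ds,dz).$$

In this section $\theta\in\Theta_{\ell,A}$ and $0<t\le\delta$. Constants $C$ depend only on $d,\delta,\ell,A$ and may change between occurrences. Let $X^{x,u}$ solve (1) on $[0,t]$ with the additional constant drift $u/t$. The Itô isometry and Gronwall's inequality give

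$$\mathbb E|X^x_t|^2\le C\langle x\rangle^2,\qquad \mathbb E|Z^y_t|^2\le Ct\langle y\rangle^2, \tag{4}$$

$$\mathbb E|X^{x,u}_t-x-u-Z^y_t|^2\le Ct\big(|x-y|^2+|u|^2+t\langle y\rangle^2\big), \tag{5}$$

$$\mathbb E|X^x_t-X^{x'}_t-(x-x')|^2\le Ct|x-x'|^2. \tag{6}$$

The constant in (6) does not depend on $A$.

**Proposition 1.** *For $\theta\in\Theta_{\ell,A}$ and every $x$, the law $P^\theta_\delta(x,\cdot)$ has a density satisfying*
$$p^\theta(x,y)\ge\exp\{-C(1+|x|^2+|y|^2)\}\quad\text{for almost every }y.$$

Density bounds are known for stable-like jumps (Chen et al., 2017) and for compound Poisson jumps (Kohatsu-Higa et al., 2022). Here the Lévy measure may be singular and of any activity, the map $x\mapsto x+c(x,z)$ need not be injective, and the noise may grow linearly.

The proof uses two lemmas. The first follows the one-step Euler method of Fournier and Printems (2010) and Debussche and Fournier (2013).

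**Lemma 1.** *The law $P_t(x,\cdot)$ has a density $p_t(x,\cdot)$. For all $v,\Lambda>0$ and all $y$,*

$$\|P_t(x,\cdot)-P_t(x,\cdot)*\gamma_v\|_1\le C\langle x\rangle(v/t)^{1/4}, \tag{7}$$

$$\int(p_t(x,y')-\Lambda)_+\,dy'\le C\langle x\rangle t^{-1/4}\Lambda^{-1/(2d)}, \tag{8}$$

$$\|P_t(x,\cdot)-\mathcal L(x+Z_t^y)\|_1\le C\langle x\rangle\big(|x-y|+\sqrt t\,\langle y\rangle\big)^{1/3}. \tag{9}$$

*Proof.* Let $\mathcal W$ be the 1-Wasserstein distance. We use the elementary bounds
$$\|(\mu-\nu)*\gamma_v\|_1\le C\,\mathcal W(\mu,\nu)/\sqrt v,\qquad\|\gamma_{s+v}-\gamma_s\|_1\le Cv/s.$$

Put $\mu=P_t(x,\cdot)$. For $s\le t$, put $\mu_s=\int P_{t-s}(x,dx')\,\mathcal L(x'+Z_s^{x'})$. Then $\mu_s$ has $\gamma_s$ as a convolution factor, and $\mathcal W(\mu,\mu_s)\le Cs\langle x\rangle$ by (4) and (5). Hence
$$\|\mu*\gamma_v-\mu*\gamma_{v/2}\|_1\le C\langle x\rangle s/\sqrt v+Cv/s.$$
For $v\le t$, the choice $s=v^{3/4}t^{1/4}$ bounds this by $C\langle x\rangle(v/t)^{1/4}$. Summing over $v,v/2,v/4,\dots$ gives absolute continuity and (7). For $v>t$, (7) is trivial.

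Choosing $v$ so that $(2\pi v)^{-d/2}=\Lambda$ gives (8).

For (9), let $\eta=|x-y|+\sqrt t\langle y\rangle$, which we may assume is at most 1. By (5), the two laws are at Wasserstein distance at most $C\sqrt t\,\eta$. Smoothing both by $\gamma_v$ bounds their total variation distance by
$$C\langle x\rangle(v/t)^{1/4}+C\eta\sqrt{t/v}+Cv/t.$$
Take $v=t\eta^{4/3}$. ∎

The second lemma uses coupling by change of measure (Arnaudon et al., 2006; Wang, 2011). The last time step is treated separately, as in Altschuler and Chewi (2024). For related bounds without jumps, see Bogachev et al. (2016) and Ren and Wang (2023).

**Lemma 2.**

*(a) We have $K(P_t(x,\cdot),P_t(x',\cdot))\le C|x-x'|^2/t$, with $C$ independent of $A$.*

*(b) Let $\theta,\theta'\in\Theta_{\ell,A}$ have the same driving noises. Suppose that $|x-x'|$, $\sup|b-b'|$ and $\sup\|g-g'\|$ are at most $\varepsilon\le1/2$. Then, for $t\in[\delta/3,\delta]$,*
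$$h^2\big(P^\theta_t(x,\cdot),P^{\theta'}_t(x',\cdot)\big)\le C\varepsilon^2\log(\langle x\rangle/\varepsilon).$$

*Proof.* In case (a), put $\theta'=\theta$ and $\varepsilon=0$. Let $X=X^x$. On $[0,t)$, let $Y$ solve the equation for $\theta'$ from $x'$, with the same noise and the additional drift $u_r=(X_r-Y_r)/(t-r)$.

By Itô's formula, $D(r)=\mathbb E|X_r-Y_r|^2$ satisfies $D'\le(C-2/(t-r))D+C\varepsilon^2$. Therefore

$$D(r)\le C|x-x'|^2(t-r)^2/t^2+C\varepsilon^2(t-r). \tag{10}$$

Apply Girsanov's theorem to $W$, with $u$ switched off when $\int|u|^2$ reaches a level $k$. Letting $k\to\infty$ and using lower semicontinuity of $K$ gives

$$K\big(\mathcal L(Y_{t-s}),P^{\theta'}_{t-s}(x',\cdot)\big)\le\frac12\int_0^{t-s}\frac{D(r)\,dr}{(t-r)^2}\le \frac{C|x-x'|^2}{t}+C\varepsilon^2\log\frac ts. \tag{11}$$

Part (a) follows as $s\to0$.

For (b), consider the two frozen laws over time $s$, started and frozen at $y$ and $y'$ respectively. Both are mixtures of translates of $\gamma_s$. By convexity, their relative entropy is at most $C(|y-y'|^2/s+\varepsilon^2)$. Together with (9), this gives
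$$h^2\big(P^\theta_s(y,\cdot),P_s^{\theta'}(y',\cdot)\big)\le C\big\{(\langle y\rangle^2+\langle y'\rangle^2)s^{1/6}+|y-y'|^2/s+\varepsilon^2\big\}.$$
Average over $(y,y')=(X_{t-s},Y_{t-s})$. Convexity and (10) yield
$$h^2\big(P_t^\theta(x,\cdot),\mathcal L(Y_{t-s})P_s^{\theta'}\big)\le C\langle x\rangle^2s^{1/6}+C\varepsilon^2.$$
By data processing, (11) also bounds $h^2(\mathcal L(Y_{t-s})P_s^{\theta'},P_t^{\theta'}(x',\cdot))$. Take $s=t(\varepsilon/\langle x\rangle)^{12}$ and use the triangle inequality. ∎

*Proof of Proposition 1.* Fix $x,y$ and let $\kappa=1+|x|+|y|$.

**Step 1: small balls.** We show that, for $t\in[\delta/2,\delta]$ and $0<r\le1/2$,

$$P_t(x,B(y,r))\ge\exp\{-C\kappa^2-C\log^2(\kappa/r)\}. \tag{12}$$

Girsanov's theorem and the Cauchy–Schwarz inequality give, for any Borel set $F$,

$$P_s(x',F)\ge e^{-|u|^2/s}\,\mathbb P(X_s^{x',u}\in F)^2. \tag{13}$$

Set $\beta=1/(d+3)$, $s_k=2^{-k}s_0$ and $r_k=\kappa s_k^{1/2+\beta}$. The constant $s_0\le\min(1,\delta/8)$ is chosen below. Let $m$ be the first index with $r_m\le r$, so that $m\le C\log(\kappa/r)$.

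By (4), $Z^y_{s_k}$ lies in $B(0,C\kappa\sqrt{s_k})$ with probability at least $1/2$. This ball is covered by $Cs_k^{-d\beta}$ balls of radius $r_{k+1}/2$. Hence there is a point $a_k$ with
$$|a_k|\le C\kappa\sqrt{s_k},\qquad\mathbb P\big(|Z^y_{s_k}-a_k|<r_{k+1}/2\big)\ge C^{-1}s_k^{d\beta}.$$
Define $y_k=y-\sum_{j=k}^{m-1}a_j$. Then $y_m=y$ and $|y_k-y|\le C\kappa\sqrt{s_k}$.

Let $k<m$, $x'\in B(y_k,r_k)$ and $u=y_k-x'$. By (5), $\mathbb E|X^{x',u}_{s_k}-y_k-Z^y_{s_k}|^2\le C\kappa^2s_k^2$. Since $1-2\beta=(d+1)\beta$, Chebyshev's inequality gives
$$\mathbb P\big(X_{s_k}^{x',u}\in B(y_{k+1},r_{k+1})\big)\ge C^{-1}s_k^{d\beta}-Cs_k^{(d+1)\beta}.$$
These constants do not depend on $s_0$, so we can fix $s_0$ to make the second term at most half the first. By (13),
$$P_{s_k}\big(x',B(y_{k+1},r_{k+1})\big)\ge C^{-1}s_k^{2d\beta}\exp(-\kappa^2s_k^{2\beta}).$$
The product of these bounds over $k<m$ is at least $\exp(-Cm^2-C\kappa^2)$.

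It remains to reach $B(y_0,r_0)$ at time $t'=t-\sum_{k<m}s_k\ge\delta/4$. Let $\tau\le\delta/8$. At time $t'-\tau$, the process is at a point $x'$ with $|x'|\le C\kappa$ with probability at least $1/2$. For $u=y_0-x'$, (4) and (5) give $\mathbb E|X_\tau^{x',u}-y_0|^2\le C\tau\kappa^2$. This is at most $r_0^2/2$ if $\tau$ is a small enough constant. By (13), $P_\tau(x',B(y_0,r_0))\ge e^{-C\kappa^2}$, and (12) follows.

**Step 2: from balls to points.** We run an approximate point mass at $y$ backwards in time, and show that it keeps half of its Lebesgue integral. Set
$$\alpha=\frac1{6d+14},\qquad t_k=2^{-k}\eta\,\kappa^{-1/\alpha},\qquad R_k=t_k^{1/2-\alpha},\qquad B_k=B(y,R_k),$$
where $\eta\le\min(1,\delta/4)$ is a small constant. Let $T_kf(x')=\mathbb Ef(x'+Z^y_{t_k})$.

For any $m\ge1$, let $f_m$ be the uniform density on $B(y,\sqrt{t_m})$, and define
$$f_k=\mathbf 1_{B_k}\min(P_{t_k}f_{k+1},\,T_kf_{k+1}),\qquad k=m-1,\dots,0.$$
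The operator $T_k$ is convolution with a probability density bounded by $(2\pi t_k)^{-d/2}$. Thus $\int f_k\le1$ and $f_k\le Ct_k^{-d/2}$ for all $k\le m$. By (4) and (9),
$$\begin{aligned}
\int f_{k+1}-\int f_k&=\int_{B_k^c}T_kf_{k+1}+\int_{B_k}(T_kf_{k+1}-P_{t_k}f_{k+1})_+\\
&\le\mathbb P\big(|Z^y_{t_k}|\ge R_k-R_{k+1}\big)+CR_k^d\,t_k^{-d/2}\kappa^{4/3}R_k^{1/3}\\
&\le C\kappa^2t_k^{2\alpha}.
\end{aligned}$$
The last line uses $1/6-(d+1/3)\alpha=2\alpha$.

The total loss is at most $C\eta^{2\alpha}$. Choose $\eta$ so that $\int f_0\ge1/2$ and $B_0$ has volume at most $1/4$. Then $P_{t_0}f_1(y_*)\ge2$ for some $y_*\in B_0$.

By Lemma 2(a), $P_{t_0}f_1$ has Lipschitz constant at most $Ct_0^{-(d+1)/2}$. It is therefore at least 1 on $B(y_*,r)$, where $r=C^{-1}t_0^{(d+1)/2}$. Put $t=\delta-\sum_{k<m}t_k\ge\delta/2$. Since $\log(\kappa/r)\le C\log(2\kappa)$, (12) gives
$$P_\delta f_m(x)\ge P_tP_{t_0}f_1(x)\ge P_t(x,B(y_*,r))\ge e^{-C\kappa^2}.$$
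The constant does not depend on $m$. As $m\to\infty$, the left side tends to $p^\theta(x,y)$ at every Lebesgue point $y$. ∎

In particular, transition densities are positive almost everywhere. Each $P_\delta^\theta$ therefore has at most one invariant law $\pi^\theta$. When this law exists it is invariant for the whole semigroup, it has a positive density, and the stationary chain is ergodic.

## 3 Consistency on the support of the prior

We write $P^\theta=P_\delta^\theta$ and use the topology of KSJ.

**Definition 2.** Fix a finite measure $\rho$ of full support on $\mathbb R^d$. The *weak topology* is generated by the sets
$$\Big\{\theta':\int|P^{\theta'}f-P^\theta f|\,d\rho<\varepsilon\Big\},$$
where $f$ is bounded and continuous. A prior is *weakly consistent* at $\theta_0$ if the posterior mass of every open neighbourhood of $\theta_0$ tends to 1 almost surely.

By Lemma 2(a), the functions $P^\theta f$, $\theta\in\Theta_\ell$, are uniformly bounded and uniformly Lipschitz. On such a family, $L^1(\rho)$ convergence, locally uniform convergence and pointwise convergence on $\mathbb Q^d$ define the same topology. The weak topology on $\Theta_\ell$ is thus induced by the countably many maps $\theta\mapsto P^\theta(x,\cdot)$, $x\in\mathbb Q^d$, and is pseudometrisable. Priors are defined on a $\sigma$-field containing its Borel sets, and densities are taken to be jointly measurable.

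Put $\pi_0=\pi^{\theta_0}$ and $Q_0(dx,dy)=\pi_0(dx)P^{\theta_0}(x,dy)$, and define
$$\operatorname{KL}(\theta_0;\theta)=\int\log\frac{p^{\theta_0}}{p^\theta}\,dQ_0 .$$

**Theorem 1.** *Let $\theta_0\in\Theta_\ell$ have a stationary law $\pi_0$.*

*(a) Suppose that $\int|x|^2\pi_0(dx)<\infty$. Then the sets $\{\theta\in\Theta_\ell:\operatorname{KL}(\theta_0;\theta)<\varepsilon\}$ form a base of weak neighbourhoods of $\theta_0$. For every prior $\Pi$ on $\Theta_\ell$, the following are equivalent:*

1. *$\theta_0$ is in the weak support of $\Pi$;*
2. *$\Pi$ is weakly consistent at $\theta_0$;*
3. *$\Pi(\operatorname{KL}(\theta_0;\theta)\ge\varepsilon\mid x_{0:n})\to0$ almost surely, for every $\varepsilon>0$.*

*(b) Suppose that $\int|x|^2\pi_0(dx)=\infty$, and take $w\equiv1$ in (2). Then there is a prior on some $\Theta_{\ell'}$ with $\theta_0$ in its weak support, whose posterior concentrates almost surely on a single $\theta_*$ with $P^{\theta_*}\ne P^{\theta_0}$.*

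**Remark 2.** Case (b) occurs, for example, for the scalar unit diffusion with $b(x)=-x/(1+x^2)$, whose stationary law is Cauchy.

Theorem 1 assumes no bound on the coefficients at the origin, whereas Proposition 1 needs one. Weak convergence alone does not supply it. If $J$ is the quarter turn of the plane, the unit diffusions with drifts $2\pi J(x-ne_1)/\delta$ all have the kernel $N(x,\delta I)$. We show first that such behaviour is impossible near a parameter with a stationary law.

For $\theta\in\Theta_\ell$, let $E^+=\{z:|c(0,z)|>1\}$. Define $\bar\theta$ by suppressing these marks:
$$\bar c=c\,\mathbf 1_{E\setminus E^+},\qquad\bar b=b-\int_{E^+}c(\cdot,z)M(dz).$$
Let $S(\theta)=M(E^+)+|\bar b(0)|+\|\bar g(0)\|^2$. If $S(\theta)\le S$, then $\bar\theta\in\Theta_{\bar\ell,A}$, where $\bar\ell$ and $A$ depend only on $\ell$ and $S$. The solutions for $\theta$ and $\bar\theta$ agree until the first mark in $E^+$, and the latter solution is independent of these marks. Hence

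$$P_t^\theta\ge e^{-St}P_t^{\bar\theta}. \tag{14}$$

**Lemma 3.** *Let $\theta_n\to\theta_0$ in $\Theta_\ell$, where $\theta_0$ has a stationary law. Then $\sup_nS(\theta_n)<\infty$, and for each $x$ the family $\{P_t^{\theta_n}(x,\cdot):n\ge1,\ t\le\delta\}$ is tight.*

*Proof.* By (6), over a short time two solutions keep at least half of their initial distance with probability at least $1/2$. Iterating gives a $q\in(0,1)$ such that, throughout $\Theta_\ell$,

$$\mathbb P\big(|X_t^x-X_t^{x'}|\ge q|x-x'|\big)\ge q\qquad\text{for }t\le\delta. \tag{15}$$

Let $X^n$ be the solution for $\theta_n$ started at 0. Define the deterministic times
$$\tau_n=\delta\wedge\inf\{t:\mathbb E(|X_t^n|\wedge1)\ge1/2\}.$$
The expectation is continuous in $t$, so $\tau_n>0$.

We claim that $\sup_{t\le\tau_n}|X_t^n|$ is tight. Given $\varepsilon<q/4$, weak convergence provides an $R$ with $\mathbb P(|X^n_\delta|>R)\le\varepsilon$ for all $n$. Fix $n$ and let
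$$G_t=\{x:P^{\theta_n}_{\delta-t}(x,\{|y|>R\})<q/2\}.$$
By (15), $G_t$ has diameter at most $2R/q$. By the strong Markov property, every stopping time $T\le\delta$ satisfies
$$\mathbb P(X^n_T\notin G_T)\le2\varepsilon/q<1/2.$$
For deterministic $t\le\tau_n$ we also have $\mathbb P(|X_t^n|<1)\ge1/2$. So $G_t$ meets the unit ball, and $G_t\subset B(0,1+2R/q)$. Now take $T$ to be the minimum of $\tau_n$ and the exit time from this last ball. This gives
$$\mathbb P\Big(\sup_{t\le\tau_n}|X_t^n|>1+2R/q\Big)\le2\varepsilon/q,$$
which proves the claim.

Suppose that $\tau_n\to0$ along a subsequence. Along a further subsequence, $X^n_{\tau_n}$ converges in law to some $\mu$ with $\int(|z|\wedge1)\mu(dz)=1/2$. For bounded Lipschitz $f$, (6) shows that
$$P_{\tau_n}^{\theta_n}f\to T_\mu f:=\int f(\cdot+z)\mu(dz)$$
locally uniformly. By tightness and locally uniform convergence, we may pass to the limit in
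$$P^{\theta_n}_{\tau_n}P^{\theta_n}_\delta f=P^{\theta_n}_\delta P^{\theta_n}_{\tau_n}f.$$
This gives $T_\mu P^{\theta_0}f=P^{\theta_0}T_\mu f$. Integrating against $\pi_0$ shows that $\pi_0*\mu$ is invariant, and hence equal to $\pi_0$. The characteristic function of $\mu$ is then 1 near the origin, so $\mu$ is the point mass at 0. This is a contradiction.

Thus $\tau=\inf_n\tau_n>0$. The asserted tightness follows from the claim, (6) and the Markov property.

Let $Z^n$ be the process for $\theta_n$ frozen at the origin. Stopped at the exit of $X^n$ from $B(0,R)$, the difference $X^n-Z^n$ has second moment at most $CR^2$, with $C$ depending only on $\ell$ and $\delta$. By the claim, the laws of $Z^n_\tau$ are therefore tight.

In a tight family of infinitely divisible laws, the drifts relative to truncation at 1, the Gaussian covariances, and the integrals of $|z|^2\wedge1$ against the Lévy measures are all bounded. This follows from the convergence criterion for such laws (Kallenberg, 2002, Theorem 15.14). For $Z_\tau^n$, it says that $S(\theta_n)$ is bounded. ∎

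**Lemma 4.** *Under the assumptions of Lemma 3, $\|P^{\theta_n}(x,\cdot)-P^{\theta_0}(x,\cdot)\|_1\to0$ for every $x$. If $\pi_0$ has finite variance, then also $\operatorname{KL}(\theta_0;\theta_n)\to0$.*

*Proof.* Let $S=\sup_nS(\theta_n)$ and $\mu_n=P^{\theta_n}(x,\cdot)$. For $s<\delta$, (7) and (14) give
$$\|\mu_n-\mu_n*\gamma_v\|_1\le4Ss+\int\min\{2,C\langle x'\rangle(v/s)^{1/4}\}\,P^{\theta_n}_{\delta-s}(x,dx').$$
By Lemma 3, this is uniformly small if we choose first $s$ and then $v$ small. For fixed $v$, Scheffé's lemma gives $\|\mu_n*\gamma_v-\mu_0*\gamma_v\|_1\to0$. This proves the first assertion. It also shows that $p^{\theta_n}/p^{\theta_0}\to1$ in $L^1(Q_0)$.

Proposition 1 and (14) give a bound that is uniform in $n$:

$$\log\frac{p^{\theta_0}}{p^{\theta_n}}\le F(x,y):=\log_+p^{\theta_0}(x,y)+C(1+|x|^2+|y|^2). \tag{16}$$

By (8),

$$Q_0(p^{\theta_0}>2\Lambda)\le C\Lambda^{-1/(2d)}\int\langle x\rangle\,\pi_0(dx). \tag{17}$$

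So $F\in L^1(Q_0)$ when $\pi_0$ has finite variance. Dominated convergence, applied to $\log_+(p^{\theta_0}/p^{\theta_n})$, completes the proof. ∎

Weak convergence can be checked from the coefficients, through the symbol
$$\psi_\theta(y,\xi)=i\xi\cdot b(y)-\tfrac12|\xi|^2-\tfrac12|\sigma(y)^{\mathsf T}\xi|^2+\int_E\big(e^{i\xi\cdot c(y,z)}-1-i\xi\cdot c(y,z)\big)M(dz).$$
The following is a standard stability property.

**Lemma 5.** *If $\theta_n,\theta\in\Theta_{\ell,A}$ and $\psi_{\theta_n}\to\psi_\theta$ pointwise, then $\theta_n\to\theta$.*

*Proof.* The characteristic function of $Z_s^y$ is $e^{s\psi(y,\cdot)}$, so the frozen laws converge weakly. The convergence is locally uniform in $y$, because $\mathbb E|Z_s^y-Z_s^{y'}|^2\le C|y-y'|^2$. Hence the laws of the $m$-step Euler schemes converge, for each fixed $m$. By Gronwall's inequality, the Euler scheme from $x$ has $L^2$ error at most $C\langle x\rangle m^{-1/2}$, uniformly on $\Theta_{\ell,A}$. Let $m\to\infty$. ∎

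*Proof of Theorem 1.* Let $R_n(\theta)=\prod_{i=1}^n(p^\theta/p^{\theta_0})(x_{i-1},x_i)$. For each $\theta$, the ergodic theorem gives $n^{-1}\log R_n(\theta)\to-\operatorname{KL}(\theta_0;\theta)$ almost surely. This holds also when the divergence is infinite.

**Part (a).** By Lemma 4, every Kullback–Leibler ball contains a weak neighbourhood of $\theta_0$. Conversely, $\operatorname{KL}(\theta_0;\theta_n)\to0$ implies $P^{\theta_n}f\to P^{\theta_0}f$ in $L^1(\pi_0)$. Since $\pi_0$ has full support, this gives $\theta_n\to\theta_0$. So the balls form a neighbourhood base, and conditions 2 and 3 are equivalent. Condition 2 clearly implies condition 1.

Assume condition 1. We finish with the martingale argument of Walker (2004) and van der Meulen and van Zanten (2013). Every Kullback–Leibler ball has positive prior mass. By Fubini's theorem and Fatou's lemma, $e^{n\varepsilon}\int wR_n\,d\Pi\to\infty$ almost surely for every $\varepsilon>0$.

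The complement of a weak neighbourhood is covered by finitely many sets of the form
$$U=\{\theta:P^\theta f(x_*)-P^{\theta_0}f(x_*)\ge2\eta\},\qquad|f|\le1,\ \eta>0.$$
By Lemma 2(a), there is a ball $B$ around $x_*$ on which $P^\theta f-P^{\theta_0}f\ge\eta$ for all $\theta\in U$. For $x\in B$, any mixture of the laws $P^\theta(x,\cdot)$, $\theta\in U$, therefore has Hellinger affinity at most $e^{-\eta^2/8}$ with $P^{\theta_0}(x,\cdot)$. Conditionally on $x_0$, it follows that
$$\Big(\int_UwR_n\,d\Pi\Big)^{1/2}\exp\Big\{\frac{\eta^2}8\sum_{i<n}\mathbf 1_B(x_i)\Big\}$$
is a non-negative supermartingale, and so is almost surely bounded. Since $\pi_0(B)>0$, the integral over $U$ decays exponentially. This proves condition 2.

**Part (b).** Let $\chi_k(x)=\min\{1,(2-|x|/k)_+\}$, and let $\mathrm{pr}_k$ be the projection onto the closed ball of radius $k$. Define $\theta_k$ by keeping $M_0$ and setting
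$$b_k=\chi_kb_0-(1-\chi_k)x,\qquad\sigma_k=\chi_k\sigma_0,\qquad c_k=\chi_k\,\mathrm{pr}_k(c_0).$$
Since the coefficients of $\theta_0$ grow at most linearly, all $\theta_k$ lie in one $\Theta_{\ell',A}$. By Lemma 5, $\theta_k\to\theta_0$.

We show that $\operatorname{KL}(\theta_0;\theta_k)=\infty$. Put $I_t=\int_0^te^s\,dW_s$ and $I^*=\sup_{t\le\delta}|I_t|$. Under $\theta_k$, jumps have size at most $k$, and $e^tX_t-I_t$ is constant while $|X|>2k$.

If the path avoids the closed ball of radius $2k$, then $|X_\delta-e^{-\delta}X_0|\le I^*$. Otherwise, its first visit gives $e^{-\delta}|X_0|\le2k+I^*$, and its last visit gives $|X_\delta|\le3k+2I^*$. In both cases,
$$|X_\delta-e^{-\delta}X_0|\le5k+3I^*.$$
Thus $\int e^{\eta|y-e^{-\delta}x|^2}P^{\theta_k}(x,dy)$ is bounded in $x$ for some $\eta>0$.

If $\operatorname{KL}(\theta_0;\theta_k)$ were finite, the inequality $\int f\,d\mu\le K(\mu,\nu)+\log\int e^f\,d\nu$ would give $x_1-e^{-\delta}x_0\in L^2$. By stationarity, the sequence
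$$x_n-e^{-n\delta}x_0=\sum_{i=1}^ne^{-(n-i)\delta}(x_i-e^{-\delta}x_{i-1})$$
would be bounded in $L^2$. It converges in law to $\pi_0$, so Fatou's lemma contradicts the infinite variance.

Let $\theta_*$ be $\theta_0$ with a unit vector $e$ added to the drift. Girsanov's theorem gives $\operatorname{KL}(\theta_0;\theta_*)\le\delta/2$. If $P^{\theta_*}=P^{\theta_0}$, then $\pi_0$ would be invariant for both semigroups. Subtracting the generators would give $\int e\cdot\nabla f\,d\pi_0=0$ for all $f\in C_c^\infty$, which no probability measure satisfies. So $P^{\theta_*}\neq P^{\theta_0}$.

Each $\zeta_k=\sup_ne^{n\delta}R_n(\theta_k)$ is almost surely finite. Choose $q_k\in(0,2^{-k-1})$ with $\mathbb P(q_k\zeta_k>2^{-k})\le2^{-k}$. Give prior mass $q_k$ to $\theta_k$, and the remaining mass to $\theta_*$. By the Borel–Cantelli lemma, $\sum_kq_k\zeta_k<\infty$ almost surely, while $e^{n\delta}R_n(\theta_*)\to\infty$. The posterior therefore concentrates on $\theta_*$. ∎

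**Remark 3.** Without a common Lipschitz constant, the failure in (b) occurs at *every* $\theta_0$ with a stationary law. Replace the term $-(1-\chi_k)x$ in $b_k$ by $-\lambda_k(1-\chi_k)x$. This changes nothing before the exit from $B(0,k)$, so still $\theta_k\to\theta_0$. For fixed $k$, the last-visit argument shows that $P^{\theta_k}(x,\{|y|>4k\})\to0$ as $\lambda_k\to\infty$. Since $Q_0(|y|>4k)>0$, we can choose $\lambda_k$ with $\operatorname{KL}(\theta_0;\theta_k)>\delta$. The last two paragraphs of the proof then apply unchanged.

We close the section with a criterion involving only the coefficients.

**Corollary 1.** *Let $\theta_0\in\Theta_{\ell,A}$ have a stationary law of finite variance, and let $\Pi$ be a prior on $\Theta_\ell$. Conditions 1–3 of Theorem 1 hold if, for every $\varepsilon>0$,*
$$\Pi\Big(\theta\in\Theta_{\ell,A}:\sup_{|y|,|\xi|\le1/\varepsilon}|\psi_\theta(y,\xi)-\psi_{\theta_0}(y,\xi)|<\varepsilon\Big)>0.$$

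*Proof.* By Lemma 5, every weak neighbourhood of $\theta_0$ contains one of these sets. ∎

## 4 Example priors

All priors in this section are carried by unit jump diffusions of finite activity.

### 4.1 Product priors

Let $E$ be compact and $\Pi=\Pi_b\otimes\Pi_c\otimes\Pi_M$. Suppose that $c$ is continuous on $\mathbb R^d\times E$. Suppose also that $M(E)$ and the Lipschitz constants of $b$ and $c(\cdot,z)$ are bounded by a common constant.

Give $b$ and $c$ the topology of locally uniform convergence, and $M$ that of weak convergence. A convergent sequence of triples stays in one $\Theta_{\ell,A}$, and its symbols converge. By Lemma 5 and Theorem 1, $\Pi$ is consistent at every triple in the product of the three supports that has finite stationary variance.

This covers products of the type in Corollary 1 of KSJ, with no conditions on the range of $c$ or on densities of $M$. For example, $M$ may be an unsmoothed Dirichlet process multiplied by a bounded random mass.

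### 4.2 Compound Poisson priors

Let $\mathcal U_k\subset\Theta_\ell$ consist of the equations
$$dX_t=b(X_t)\,dt+dW_t+\sum_{j=1}^kc_j(X_{t-})(dN^j_t-\lambda_j\,dt),$$
where the $N^j$ are independent Poisson processes with rates $\lambda_j>0$. It is a separable metric space under convergence of the rates and locally uniform convergence of the functions. Let $\Pi_k$ be any prior of full support on $\mathcal U_k$, and let $\Pi=\sum_kq_k\Pi_k$ with positive weights summing to 1.

**Proposition 2.** *The weak support of $\Pi$ is all of $\Theta_\ell$. Hence the posterior concentrates in Kullback–Leibler divergence at every $\theta_0\in\Theta_\ell$ with finite stationary variance, whatever its volatility and jump activity.*

*Proof.* The inclusions $\mathcal U_k\to\Theta_\ell$ are continuous by Lemma 5. It is therefore enough to show that $\bigcup_k\mathcal U_k$ is dense. Apply the following approximations in turn.

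1. Replace $W'$ by a compound Poisson process with jumps $\pm\eta e_i$, each at rate $1/(2\eta^2)$, and let $\eta\to0$.
2. Restrict $M$ to sets of finite measure increasing to $E$.
3. Replace $c(x,\cdot)$ by its $M$-averages over the cells of finite partitions, refining to generate the Borel $\sigma$-field.

None of these increases $\|g(x)\|$ or $\|g(x)-g(y)\|$. The symbols converge by Taylor expansion in the first case, and by $L^2(M)$ convergence of $c(x,\cdot)$ in the other two. Lemma 5 applies each time. ∎

When $\sigma_0\ne0$, every draw from this prior has the wrong quadratic variation. The pathwise divergence used by KSJ is then infinite with prior probability one.

### 4.3 Discrete net priors

For rates we need uniform ergodicity. Let $\mathcal D$ be the set of $\theta\in\Theta_{\ell,A}$ such that, for all $x$ and $z$,
$$\|g(x)\|\le A,\qquad|c(x,z)|\le A,\qquad x\cdot b(x)\le A-|x|^2/A.$$
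Let $\mathcal D_0\subset\mathcal D$ be the subset with $\sigma=0$ and $M$ finite. The proof of Proposition 2 shows that $\mathcal D_0$ is dense in $\mathcal D$.

For $V(x)=e^{\langle x\rangle}$, the generator $\mathcal A$ of any $\theta\in\mathcal D$ satisfies
$$\mathcal AV\le\big(x\cdot b(x)/\langle x\rangle+C\big)V\le-V+C.$$
Proposition 1 gives a uniform minorisation of $P^\theta$ on each sublevel set of $V$. Harris' theorem turns these two facts into geometric ergodicity, with constants depending only on those in the two facts (Hairer and Mattingly, 2011). Uniformly on $\mathcal D$, we obtain

$$P_tV\le V+C,\qquad\int V\,d\pi^\theta\le C,\qquad\|P_{k\delta}(x,\cdot)-\pi^\theta\|_1\le CV(x)e^{-k/C}. \tag{18}$$

We measure the error of a kernel $P$ by
$$H^2(\theta_0;P)=\int h^2\big(P^{\theta_0}(x,\cdot),P(x,\cdot)\big)\,\pi^{\theta_0}(dx),$$
and write $H(\theta_0;\theta)$ when $P=P^\theta$. In this subsection $w\equiv1$.

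**Theorem 2.** *There are a constant $a$ and finite sets $\mathcal N_n\subset\mathcal D_0$ whose uniform priors $\Pi_n$ satisfy*
$$\sup_{\theta_0\in\mathcal D}\mathbb E_{\theta_0}\Pi_n\big(H(\theta_0;\theta)>n^{-1/(d+2)}(\log n)^a\mid x_{0:n}\big)\to0.$$
*If $\ell$ and $A$ are large enough in terms of $d$, then*
$$\inf_{\hat P}\sup_{\theta_0\in\mathcal D_0}\mathbb P_{\theta_0}\big(H(\theta_0;\hat P)\ge n^{-1/(d+2)}(\log n)^{-3}\big)\to1,$$
*where the infimum is over all estimators of the kernel.*

This is the rate for a Lipschitz function of $d$ variables, although the kernel has $2d$ arguments and the jumps are arbitrary within $\mathcal D$. Löffler and Picard (2021) found a similar reduction of dimension in $L^2$ loss, assuming exponential decay of singular values. We derive it from the splitting construction of Nummelin (1978), which writes the kernel as a mixture of few fixed densities.

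**Lemma 6.** *Let $\varepsilon$ be small and $L=\log(1/\varepsilon)$. Then $\mathcal D$ can be partitioned into at most $\exp(\varepsilon^{-d}L^C)$ classes such that, within each class,*
$$\sup_{|x|\le2L}h\big(P^\theta(x,\cdot),P^{\theta'}(x,\cdot)\big)\le C\varepsilon\sqrt L.$$

*Proof.* Let $m=\lceil3L\rceil$ and $t=\delta/(3m)$, so that $P_\delta=P_{\delta/3}P_t^mP_{\delta/3}$.

**Minorisation.** For $|x|\le5L$, define
$$q(x,y)=\mathbf 1_{\{|y|\le6L\}}\int P_{t/2}(x,dx')\min\{p_{t/2}(x',y),\Lambda\}.$$
Then $q(x,y)\,dy\le P_t(x,dy)$. By (4), (8) and (18), the missing mass is at most $CLt^{-1/4}\Lambda^{-1/(2d)}+C\varepsilon$. This is below $1/4$ when $\Lambda$ is a suitable power of $L$.

By Lemma 2(a), $q$ is Lipschitz in $x$ with constant $C\Lambda/\sqrt t$. We can therefore partition $B(0,5L)$ into $J\le L^C$ cells $F_j$, not depending on $\theta$, with $\int\inf_{x\in F_j}q(x,y)\,dy\ge1/2$. So there are probability measures $\mu_j$ on $\{|y|\le6L\}$ with
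$$P_t(x,\cdot)\ge\tfrac12\mu_j\quad\text{for all }x\in F_j.$$

**Splitting.** Let $|x|\le2L$. Run a chain $\xi_0,\dots,\xi_m$ with kernel $P_t$ and $\xi_0\sim P_{\delta/3}(x,\cdot)$, as follows. Whenever $\xi_{i-1}\in F_j$, toss a fair coin. Draw $\xi_i$ from $\mu_j$ on heads, and from $2P_t(\xi_{i-1},\cdot)-\mu_j$ on tails.

Let $v_{ij}(x)$ be the probability that the first head occurs at step $i$ from cell $j$. Then
$$P_\delta(x,\cdot)=\sum_{i,j}v_{ij}(x)\lambda_{ij}+\text{remainder},\qquad\lambda_{ij}=\mu_jP_{(m-i)t}P_{\delta/3}.$$
The remainder is a positive measure. By (18), its mass is at most $2^{-m}+Cme^{-3L}\le2\varepsilon^2$.

**Weights.** The outcome $(i,j)$ is generated from $\xi_0$ by a Markov kernel not depending on $x$. By Lemma 2(a) and data processing, $x\mapsto(\sqrt{v_{ij}(x)})_{ij}$ is a $C$-Lipschitz map into the unit ball of $\mathbb R^{mJ}$. It is determined to accuracy $C\varepsilon$ by its values at $C(L/\varepsilon)^d$ grid points.

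**Components.** Translating a solution of (1) by $e$ gives a solution with coefficients $b(\cdot-e)$ and $g(\cdot-e)$. Lemma 2(b) and convexity therefore give
$$\int\big(\sqrt{\lambda_{ij}(y+e)}-\sqrt{\lambda_{ij}(y)}\big)^2dy\le C\varepsilon^2L\qquad\text{for }|e|\le\varepsilon.$$
Also $\lambda_{ij}(|y|>8L)\le C\varepsilon^2$ by (18). Average $\sqrt{\lambda_{ij}}$ over grid cubes of diameter $\varepsilon$, and discard the cubes that miss $B(0,8L)$. This changes it by at most $C\varepsilon\sqrt L$ in $L^2$. The result lies in the unit ball of a fixed space of dimension at most $C(L/\varepsilon)^d$.

**Counting.** A unit ball of dimension $k$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^k$. Classify $\theta$ by rounding its grid weights and averaged components to such nets. The logarithm of the number of classes is at most $CmJ(L/\varepsilon)^dL$. The diameter bound follows from the size of the remainder and the inequality
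$$h\Big(\sum v_{ij}\lambda_{ij},\sum v'_{ij}\lambda'_{ij}\Big)\le|\sqrt v-\sqrt{v'}|+\max_{i,j}h(\lambda_{ij},\lambda'_{ij}).\qquad∎$$

*Proof of Theorem 2.* We need two comparisons for $\theta,\theta'\in\mathcal D$. Inserting $\pi^\theta P^{\theta'}_{k\delta}$ between the two stationary laws and using (18) gives

$$\|\pi^\theta-\pi^{\theta'}\|_1\le2kH(\theta;\theta')+Ce^{-k/C}\qquad\text{for all }k\ge1. \tag{19}$$

The second comparison is of the type in Wong and Shen (1995):

$$H(\theta;\theta')\le\eta\le1/2\quad\Longrightarrow\quad\operatorname{KL}(\theta;\theta')\le C\eta^2\log^2(1/\eta). \tag{20}$$

To prove it, let $r=p^\theta/p^{\theta'}$. Under the stationary joint law for $\theta$, the divergence is the mean of $\log r-1+1/r$. On $\{r\le e^\Lambda\}$, with $\Lambda\ge1$, this function is at most $C\Lambda(1-r^{-1/2})^2$, which has mean $C\Lambda H^2$. Elsewhere it is at most $F\mathbf 1_{\{F>\Lambda\}}$, with $F$ as in (16). By (17) and (18), the probability that $F>s$ is at most $Ce^{-\sqrt s/C}$. Taking $\Lambda$ to be a large multiple of $\log^2(1/\eta)$ gives (20).

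**Upper bound.** We use net priors in the manner of Ghosal et al. (2000). Let $\varepsilon=n^{-1/(d+2)}$ and $L=\log(1/\varepsilon)$. Form $\mathcal N_n$ by choosing one element of $\mathcal D_0$ from each class of Lemma 6 that meets $\mathcal D_0$. Then $\log|\mathcal N_n|\le n\varepsilon^2L^C$. Each of the following three estimates holds with probability tending to 1, uniformly in $\theta_0\in\mathcal D$.

First, by density of $\mathcal D_0$, Lemmas 4 and 6, and (18), some $\theta_*\in\mathcal N_n$ has $H(\theta_0;\theta_*)\le C\varepsilon\sqrt L$. By (20),
$$\mathbb E\log_+(1/R_n(\theta_*))\le n\operatorname{KL}(\theta_0;\theta_*)+1\le Cn\varepsilon^2L^3.$$
Markov's inequality gives $R_n(\theta_*)\ge\exp(-n\varepsilon^2L^4)$.

Second, let $h_\theta(x)=h(P^{\theta_0}(x,\cdot),P^\theta(x,\cdot))$. The variable $R_n(\theta)^{1/2}\exp\{\frac12\sum_{i<n}h_\theta^2(x_i)\}$ has mean at most 1. A union bound gives
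$$R_n(\theta)\le n^2|\mathcal N_n|^2\exp\Big\{-\sum_{i<n}h_\theta^2(x_i)\Big\}\quad\text{for all }\theta\in\mathcal N_n.$$

Third, partition $B(0,2L)$ into at most $C(L/\varepsilon)^d$ cells $G$ of diameter at most $\varepsilon$. Call a cell deficient if it contains fewer than $n\pi_0(G)/2$ of the points $x_0,\dots,x_{n-1}$. By (18),
$$|\operatorname{Cov}(\mathbf 1_G(x_0),\mathbf 1_G(x_k))|\le\min\{\pi_0(G),Ce^{-k/C}\}.$$
If $\pi_0(G)\ge1/n$, the count therefore has variance at most $Cn\pi_0(G)\log n$. By Chebyshev's inequality, $\pi_0(G)\,\mathbb P(G\text{ is deficient})\le C(\log n)/n$, and this bound is trivial for the other cells.

By Markov's inequality, the deficient cells have total mass at most $\varepsilon^2L^{d+2}$. Each $h_\theta$ is bounded and $C$-Lipschitz by Lemma 2(a), so
$$H^2(\theta_0;\theta)\le\frac4n\sum_{i<n}h_\theta^2(x_i)+C\varepsilon^2L^{d+2}\quad\text{for all }\theta\in\mathcal D.$$

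Together, the three estimates bound the posterior mass of $\{H>\varepsilon L^a\}$ by
$$n^2|\mathcal N_n|^3\exp\{n\varepsilon^2(L^4+CL^{d+2}-L^{2a}/4)\}.$$
This tends to zero when $a$ is large enough.

**Lower bound.** Let $1/r=\lceil n^{1/(d+2)}(\log n)^{3/2}\rceil$. Divide $[0,1]^d$ into cubes of side $r$, with lower corners $y_j$. Fix a non-zero $\phi\in C_c^\infty((0,1)^d)$ with integral zero and small $C^1$ norm. For a vector of signs $\omega$, put
$$\rho_\omega(x)=1+\frac r{\gamma_1(x)}\sum_j\omega_j\,\phi\Big(\frac{x-y_j}r\Big).$$

Let $\theta_\omega$ have $b=-x/\rho_\omega$, $\sigma=(2/\rho_\omega-1)^{1/2}I$ and $c=0$. Its generator is $\rho_\omega^{-1}(\Delta-x\cdot\nabla)$, so its stationary density is $\rho_\omega\gamma_1$. It belongs to $\mathcal D$ when $\ell$ and $A$ are large.

The coefficients of $\theta_\omega$ are uniformly within $Cr$ of those with $\rho\equiv1$. By Lemma 2(b) and (20), the law of the sample under $\theta_\omega$ has relative entropy at most
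$$C+Cnr^2\log^3n=o(r^{-d})$$
with respect to its law when $\rho\equiv1$.

The Varshamov–Gilbert bound gives at least $\exp(r^{-d}/C)$ sign vectors whose stationary laws are at least $r/C$ apart in $\|\cdot\|_1$. By (19), any two of them satisfy $H(\theta_\omega;\theta_{\omega'})\ge r/(C\log n)$. Since $\rho_\omega\to1$ uniformly, all the losses $H(\theta_\omega;\cdot)$ are comparable to the Hellinger metric weighted by $\gamma_1$. Fano's inequality (Tsybakov, 2009, Chapter 2) now gives the assertion with $\mathcal D$ in place of $\mathcal D_0$.

Finally, fix $n$ and let $\theta'\to\theta_\omega$ with $\theta'\in\mathcal D_0$. By Lemma 4 and (19), the kernels and the stationary laws converge in total variation. So the laws of the sample converge in total variation, and $H(\theta';P)\to H(\theta_\omega;P)$ uniformly in $P$. The lower bound therefore transfers to $\mathcal D_0$. ∎

## 5 Discussion

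In the uniformly Lipschitz model, a prior is consistent at a truth of finite stationary variance exactly when that truth is in its weak support. The absolute continuity conditions of earlier work arise from comparing continuous paths, and observations at a fixed spacing do not need them. Theorem 1(b) and Remark 3 show that the moment condition and the common Lipschitz constant are needed for this characterisation.

As in KSJ, the conclusions concern the transition kernel over one sampling interval. Identifiability of the coefficients from that kernel is a separate question, which we have not addressed. Proposition 2 calls for care in interpreting fitted coefficients: a posterior can learn the kernel of a continuous process while attributing part of its volatility to jumps.

A lower bound on the ellipticity has been assumed known throughout. The priors in Theorem 2 depend on the sample size and are not designed for computation. We have not determined the exact logarithmic factor in the minimax rate.
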